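# Regular Inference for State Machines with Parameters when Guards Are Only Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state machine whose inputs carry boolean parameters can be inferred by starting from coarse conjunctive guards and splitting a guard whenever an observation shows it to be too coarse. The known bound for this method is exponential in the number $m$ of transitions. We ask whether a better choice of splits could make the method efficient, or whether splits must sometimes be taken back. We show that every learner which only splits needs $2^{\Omega(\sqrt{m\log m})}$ queries or conjectures of that size, even for machines with three states. We also present a learner which only splits and needs $2^{O(\sqrt m\log^2 m)}$ of both, when arities and counterexample lengths are polynomial in $m$. These bounds are instances of a trade-off between queries, conjecture size, and the number of times splits are taken back, which we determine up to polylogarithmic factors in the exponent. For guards with at most $w$ literals we determine the exponent up to a constant factor: never taking a split back raises the number of transitions per state and action from $2^w$ to $2^{\Theta(w^2)}$.

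## 1 Introduction

Many tools for testing and verification need a model of a component whose code is not available. Regular inference builds such a model from experiments. In the setting of Angluin [Ang87], a learner asks *membership queries*, which reveal whether the system under test (SUT) accepts a word. It also asks *equivalence queries*, in which an oracle either confirms a conjectured model or returns a counterexample.

Protocol messages carry parameters, which make the alphabet very large. Berg, Jonsson and Raffelt [BJR06] therefore introduced *parameterized systems*, whose transitions are guarded by conjunctions over boolean parameters. Their algorithm starts with the guard *true* and splits guards by need. It never merges them. They name as their ideal an effort proportional to the size of the system. Their bound, however, refers to the *expanded* system, in which all transitions for one state and action test the same parameters. A conjunction of $k$ literals needs $k+1$ transitions, but $2^k$ after expansion.

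In this paper, we ask how much of this loss is forced by the decision never to take a split back. To see the difficulty, suppose that the learner has found the guard $x_1\wedge\dots\wedge x_K$ and has split on these parameters in some order. The SUT may in fact test $x_j$ first, and have further behavior under $\neg x_j$. For a random $j$, about half of the learner's guards meet $\neg x_j$, and the further behavior must be copied into each of them. The learner can protect itself only by looking ahead with membership queries.

Later work on large alphabets does not, to our knowledge, address this question. Howar et al. [HSM11] define classes of symbols through membership queries rather than by conjunctions. Maler and Mens [MM14] use intervals, Drews and D'Antoni [DD17] recompute the guards for each conjecture, and Huang and Peleska [HP26] assume that a sufficiently fine partition is given. Combining [AD18] with [Bsh95] gives polynomially many queries, but with guards from a richer language. For decision trees, restructuring is an established practice [Utg89], and Blanc, Lange and Tan [BLT20] show that splitting on the most influential variable can turn a tree of size $s$ into one of size $2^{\Omega(s)}$. Such bounds concern particular splitting rules, whereas ours hold for every rule.

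We establish three results, in which $m$ is the number of transitions of the SUT, without expansion.

1. Every learner that only splits needs $2^{\Omega(\sqrt{m\log m})}$ queries or transitions. This holds for randomized learners with unlimited computing power that receive shortest counterexamples.
2. There is a learner that only splits and uses $2^{O(\sqrt m\log^2m)}$ queries, transitions and time, if arities and counterexample lengths are polynomial in $m$. More generally, for $N$ queries, $T$ transitions and $\rho$ occasions on which splits are taken back, the best value of $(\rho+1)\log T\log N$ is $m$, up to polylogarithmic factors.
3. If guards have at most $w$ literals, a learner that only splits can manage with $2^{w(w+1)/2}$ transitions per state and action, and the order $w^2$ of the exponent is optimal. The expanded system can be doubly exponential in $w$.

Our lower bounds hide the SUT from membership queries and reveal it in stages, as in the bounds on equivalence queries of [BDGW94, BGHM96]. We add an entropy argument, which shows that the losses of the stages multiply. Our algorithm combines techniques from [EH89, Sim95, RS93] with a new test in the style of [Vas73, Cho78]. Once this test is passed, any counterexample must expose many transitions.

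**Organization.** Section 2 reviews parameterized systems and defines the learners under study. Section 3 proves the lower bound, and Section 4 presents the algorithm. Section 5 treats short guards, and Section 6 concludes.

## 2 Inference by Splitting Guards

In this section, we recall the model of [BJR06] and define what it means to take a split back. Logarithms have base 2.

Let $Act$ be a finite set of *actions*, each of arity at most $d$, where $d\ge1$. A *symbol* has the form $\alpha(x)$, where $x$ is a tuple of booleans of the arity of $\alpha$. A *guard* for $\alpha$ is a satisfiable conjunction of literals over its parameters. We identify a guard with the subcube of tuples, or the set of symbols, that satisfy it.

A *parameterized system* has finitely many states, an initial state, a set of accepting states, and transitions labeled by an action and a guard. For each state and action, the guards must partition the tuples. The system thus denotes a DFA. A partition is *tree-shaped* if it arises from *true* by repeatedly replacing a guard $g$ by $g\wedge x_i$ and $g\wedge\neg x_i$. A system is tree-shaped if all its partitions are.

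The SUT has $n$ states and at most $m$ transitions, where $m\ge4$. Note that $n|Act|\le m$. We put $\chi(u)=1$ if the SUT accepts $u$, and $\chi(u)=0$ otherwise. We let $c\ge1$ bound the length of the oracle's counterexamples. The learner knows $Act$ and $m$, and finishes when the oracle answers *yes*.

**Definition 1.** A *conjecture* is a parameterized system whose states are words, such that $\varepsilon$ is initial and each state $u$ is reached by the word $u$. A conjecture $\mathcal H'$ *refines* $\mathcal H$ if, for each state $u$ of $\mathcal H$,

- $u$ is a state of $\mathcal H'$, and
- each guard of $\mathcal H'$ at $u$ is contained in a guard of $\mathcal H$ at $u$.

An equivalence query is a *retraction* if its conjecture does not refine that of the preceding equivalence query. A learner is *split-only* if it makes no retractions. □

A split-only learner may redirect transitions freely, and may give a new state any guards. A single retraction may discard all guards of all states. The algorithm of [BJR06] is split-only when the oldest short prefix of each class is chosen as its principal prefix. Our lower bounds use Definition 1 only at the initial state.

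We need one elementary fact.

> (F) A subcube partition in which some part has $k$ literals has at least $k+1$ parts.

Indeed, take a point of this part and flip one of the $k$ parameters at a time. No other part contains two of the resulting points, since it would then contain the original point.

## 3 The Cost of Keeping Splits

In this section, we first construct functions which force the learner into useless splits. We then chain such functions together.

For a partition $\Pi$, let $\Pi(a)$ be the part containing $a$.

**Definition 2.** A *gadget* of *strength* $\beta>0$ consists of

- a function $g:\{0,1\}^k\to\{0,1\}$ which is not identically 0,
- subcubes $E_1,\dots,E_K$, called *exits*, on which $g$ is 0, and
- sets $A_j\subseteq E_j$ with $|A_j|=2^\beta$,

subject to the following condition. Put $I_j(B)=\log(|A_j|/|A_j\cap B|)$. For every partition $\Pi$ of $\{0,1\}^k$ into subcubes on which $g$ is constant,
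$$\mathbb E_{j,a}\,I_j(\Pi(a))\ \ge\ \beta/2, \tag{1}$$
where $j$ is uniform in $\{1,\dots,K\}$ and $a$ is uniform in $A_j$. □

Intuitively, any guards that compute $g$ cut a typical exit into many pieces, although $g$ is constant there.

**Lemma 1.** *The following are gadgets.*

*(a) For $K\ge3$, let $g=x_1\wedge\dots\wedge x_K$ and $E_j=\{x_j=0\}$. Let $A_j$ consist of the points of $E_j$ with exactly two zeros. The strength is $\log(K-1)$.*

*(b) For $K\ge2$, let $g=\bigwedge_{j\le K}(x_j\oplus y_j)$ and $E_j=\{x_j=y_j=0\}$. Let $A_j$ consist of the points of $E_j$ with $x_i\ne y_i$ for all $i\ne j$. The strength is $K-1$.*

*Proof.* Call $x_j$ in (a), and $(x_j,y_j)$ in (b), the $j$th component. For $z$ with $g(z)=1$, let $z^j$ be $z$ with component $j$ set to zero. Let $z^{ij}$ be $z$ with components $i$ and $j$ set to zero.

For $i\ne j$, the point $z^{ij}$ cannot lie in both $\Pi(z^i)$ and $\Pi(z^j)$. Otherwise one part would contain $z^i$ and $z^j$. It would then contain $z$, which agrees in each coordinate with one of them, although $g(z)\neq g(z^j)$. Hence the sets
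$$D_j(z)=\{i\ne j: z^{ij}\notin\Pi(z^j)\}$$
have average size at least $(K-1)/2$ over $j$.

In (a), we have $z=1^K$ and $A_j=\{z^{ij}:i\ne j\}$. A subcube containing two points of $A_j$ contains $z^j$. Thus $I_j(\Pi(z^{ij}))=\log(K-1)$ for each $i\in D_j(z)$, which gives (1).

In (b), if $z$ is uniform in $g^{-1}(1)$, then $z^j$ is uniform in $A_j$. For each $i\in D_j(z)$, the part $\Pi(z^j)$ fixes $x_i$ or $y_i$, which halves its intersection with $A_j$. Thus $I_j(\Pi(z^j))\ge|D_j(z)|$, which gives (1). □

**Chaining gadgets.** Fix a gadget and integers $t,\kappa\ge1$. There is one action $\alpha$, whose parameters include $t$ blocks $x=(x^1,\dots,x^t)$ of $k$ bits each. A *secret* consists of exit numbers $j_1,\dots,j_t$ and *keys* $s_1,\dots,s_t\in\{0,1\}^\kappa$. Define
$$G_i=\{x:\ x^l\in E_{j_l}\text{ for all }l<i,\text{ and }g(x^i)=1\}.$$
These sets are nonempty and pairwise disjoint. We attach the keys in one of two ways.

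- With *inline keys*, $\alpha$ has $t$ further blocks $y^1,\dots,y^t$ of $\kappa$ bits each. The language $L_i$ consists of the one-symbol words $\alpha(x,y)$ with $x\in G_i$ and $y^i=s_i$.
- With *sequential keys*, $L_i$ consists of the words $\alpha(x)v$ where $x\in G_i$, the word $v$ has $\kappa+i$ symbols, and the first parameters of its first $\kappa$ symbols spell $s_i$.

Put $M_i=L_1\cup\dots\cup L_i$. The SUT accepts $M_t$. Note that $M_i$ depends only on $j_1,\dots,j_{i-1}$ and $s_1,\dots,s_i$.

A randomized learner *succeeds within* $(N,T,\rho)$ on a SUT if, for every oracle that returns shortest counterexamples, the following holds with probability at least $2/3$. The learner finishes after at most $N$ queries in total, makes at most $\rho$ retractions, and poses no conjecture with more than $T$ transitions from the initial state.

**Lemma 2.** *Let $2^\kappa\ge16tN$, and use either kind of keys. If a learner succeeds within $(N,T,\rho)$ for every secret, then $(\rho+1)\log T\ge t\beta/8$.*

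*Proof.* Choose the secret uniformly at random, and stop the learner after $N$ queries. Order words by length and then lexicographically. For $i<t$, let $W_i$ consist of the words no longer than those of $L_i$. Let $W_t$ consist of all words.

*A staged oracle.* We run the learner against an oracle that starts in stage 1. In stage $i$, it answers membership queries according to $M_i$. If a conjecture $\mathcal H$ disagrees with $M_i$ on $W_i$, it returns the least such word. Otherwise it records $\mathcal H_i=\mathcal H$. It then answers *yes* if $i=t$, and else treats the same conjecture in stage $i+1$.

An answer is false for $M_t$ only if a word of some $L_l$ is declared rejected before stage $l$. The run before stage $l$ does not depend on $s_l$, and a given word lies in $L_l$ for at most one value of $s_l$. A false answer therefore has probability at most $tN2^{-\kappa}\le1/16$.

Compare this with the correct oracle that copies the staged one until the first false answer would occur, and from then on answers truthfully with least counterexamples. It returns shortest counterexamples, because $M_i$ and $M_t$ agree on words shorter than those of $L_i$. Hence the staged run ends with *yes* within the bounds $(N,T,\rho)$ with probability at least $2/3-1/16$.

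*The loss in one stage.* Let $a$ be uniform in $A_{j_1}\times\dots\times A_{j_t}$. Let $\hat a=(a,s_1,\dots,s_t)$ for inline keys, and $\hat a=a$ for sequential keys. Write $B^l$ for the projection of a subcube $B$ on the block $x^l$. Let $\Pi_i$ be the partition at the initial state of $\mathcal H_i$, and put
$$Z_i=\mathbb E_a\,I_{j_i}\big(\Pi_i(\hat a)^i\big)\in[0,\beta].$$
If $\mathcal H_i$ is never recorded, put $Z_i=\beta$.

We claim that $\mathbb E Z_i\ge\beta/2$. Fix the learner's coins and the whole secret except $j_i$. This determines whether $\mathcal H_i$ is recorded, and if so it determines $\Pi_i$. Fix also $a^l$ for all $l\ne i$, and consider the slice through $\hat a$ in which only $x^i$ varies.

The $x$-part of a point of this slice lies in no $G_l$ with $l<i$, and it lies in $G_i$ exactly when $g(x^i)=1$. Let $v$ be empty for inline keys, and a fixed word of length $\kappa+i$ carrying $s_i$ for sequential keys. For a point $z$ of the slice, $\mathcal H_i$ then accepts $\alpha(z)v$ exactly when $g$ is 1 on block $i$ of $z$. So $\Pi_i$ induces on the slice a subcube partition on whose parts $g$ is constant. Averaging over $j_i$ and $a^i$ with (1) proves the claim.

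Thus $Z=\sum_iZ_i$ lies in $[0,t\beta]$ and has mean at least $t\beta/2$. It follows that $Z\ge t\beta/8$ with probability at least $3/7$. Since $3/7+2/3-1/16>1$, some staged run ends with *yes* within the bounds and has $Z\ge t\beta/8$. Fix such a run.

*Adding the losses.* The retractions cut the sequence of conjectures into at most $\rho+1$ segments. Let $\Pi$ be the initial partition of the last conjecture in a segment. The random variable $\Pi(\hat a)$ takes at most $T$ values. Since subcubes are products and the blocks of $a$ are independent, each value $B$ has probability $\prod_l|A_{j_l}\cap B^l|/|A_{j_l}|$. Computing the entropy of $\Pi(\hat a)$ gives
$$\log T\ \ge\ \sum_{l=1}^t\mathbb E_a\,I_{j_l}\big(\Pi(\hat a)^l\big).$$
All terms are nonnegative. If $\mathcal H_l$ belongs to the segment, then $\Pi(\hat a)\subseteq\Pi_l(\hat a)$, so term $l$ is at least $Z_l$. Summing over the segments gives $(\rho+1)\log T\ge Z$. □

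We can now state the lower bound.

**Theorem 1.** *Suppose that a learner succeeds within $(N,T,\rho)$ on every tree-shaped system with three states, one action of arity at most $m$, and at most $m$ transitions. Let $K=\lceil\log(16mN)\rceil$. Then*
$$(\rho+1)\log T\ \ge\ \frac18\Big\lfloor\frac{m-3}{2K}\Big\rfloor\log(K-1).$$
*In particular, if $\rho=0$, then $\max(N,T)\ge2^{\Omega(\sqrt{m\log m})}$.*

*Proof.* Use gadget (a) with inline keys, $\kappa=K$ and $t=\lfloor(m-3)/(2K)\rfloor$. We may assume $t\ge1$.

The language $M_t$ is accepted by a system with an initial state, an accepting state and a sink. The tree at the initial state treats block $i$ by testing $x^i_{j_i}$. On 0 it goes on to block $i+1$, or rejects if $i=t$. On 1 it checks, one at a time, the other $K-1$ bits of the block and the $K$ bits of the key. The tree has $2Kt+1$ leaves, and the other two states have one transition each. So there are at most $m$ transitions, the arity is $2Kt\le m$, and Lemma 2 applies.

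For the last statement, suppose that $N\le2^{\sqrt{m\log m}}$. Apply the inequality with $N$ replaced by $\lceil2^{\sqrt{m\log m}}\rceil$. □

These systems accept only one-symbol words. Theorem 1 therefore also applies to learning a single decision tree with queries, when each conjecture is grown from the previous one.

With sequential keys, the correct oracle in Lemma 2 always returns the *least* counterexample, since $M_i$ and $M_t$ agree on $W_i$. The system then has $(3K+1)t+3$ transitions. So if more states are allowed, the theorem holds for this fixed oracle, with $4K$ in place of $2K$.

## 4 An Algorithm that Only Splits

In this section, we show that the square root in Theorem 1 cannot be replaced by a larger power of $m$. The algorithm has three layers. An inner learner produces *drafts*, and changes their guards freely. A test made of membership queries rejects most drafts. The few that pass are laid over one another to form the conjectures.

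Let $R=\lceil\log^2m\rceil$. If the SUT is known to be tree-shaped, we may take $R=\lceil\log m\rceil$.

**Producing drafts.** This layer uses known ideas: the rank of a decision tree [EH89], learning trees of bounded rank from counterexamples [Sim95], and the counterexample analysis of [RS93]. We prove the form that we need.

**Lemma 3.** *There is a deterministic learner that finishes after at most $2m^2(8d^2)^R$ conjectures. These are tree-shaped, with at most $(d+1)^R$ transitions per state and action. Their sets of states never shrink and have at most $n$ elements. A counterexample of length $\ell$ costs $O(n+\ell)$ membership queries.*

*Proof.* Constant functions have *rank* 0. A function $f$ has rank at most $k$ if there are distinct literals $\lambda_1,\dots,\lambda_h$, with $h\le d+1$, and functions $f_1,\dots,f_h$ of rank at most $k-1$, such that every $x$ satisfies some $\lambda_j$, and $f(x)=f_j(x)$ for the first such $j$.

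*A function that is constant on the parts of a subcube partition with $s\le m$ parts has rank at most $R$.* Let $\theta=1-1/\log m$. If $s\ge2$, the largest part has at most $\log m$ literals, and every other part contains the negation of one of them. So there is a literal $\lambda$ such that restricting to $\lambda$ leaves $s'$ parts with $s'-1\le\theta(s-1)$. Put $\lambda$ on the list and continue with the restriction to $\neg\lambda$. When one part remains, end the list with the negation of the last literal. By induction on $k$, the rank is at most $k$ whenever $\theta^k(s-1)<1$, and this holds for $k=R$. For a tree-shaped partition, the smaller subtree of the root gives $\theta=1/2$.

*A function of rank at most $k$ can be predicted with at most $\mu_k=(8d^2)^k$ mistakes.* The predictor $\mathcal A_0$ starts with a default value and adopts the correct value after each mistake. The predictor $\mathcal A_k$ gives each literal a level, initially 1, and a copy of $\mathcal A_{k-1}$. It orders the literals by level, breaking ties in a fixed way. The copy belonging to the first satisfied literal makes the prediction, and is told if it errs. After $\mu_{k-1}+1$ mistakes, a copy is replaced by a fresh one and its literal rises one level.

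By induction on $j$, the literal $\lambda_j$ never rises above level $j$. At that level it comes after $\lambda_1,\dots,\lambda_{j-1}$, so its copy sees only values of $f_j$. Hence only literals of level at most $d+1$ predict, and there are at most $2d(d+1)(\mu_{k-1}+1)\le\mu_k$ mistakes. If tests with a known outcome are skipped, $\mathcal A_k$ is at all times a decision tree with at most $(d+1)^k$ leaves.

*The learner.* It keeps a prefix-closed set $U$ and a set $Y$ of suffixes, both initially $\{\varepsilon\}$. Let $row(u)=(\chi(uv))_{v\in Y}$. The rows of $U$ are kept distinct, so $|U|\le n$. For each $u\in U$ and action $\alpha$, a copy of $\mathcal A_R$ predicts $x\mapsto row(u\alpha(x))$, with default $row(\varepsilon)$. (For arity 0, use $\mathcal A_0$.) This function is constant on the guards of the SUT at the state reached by $u$, so it has rank at most $R$.

Only rows of $U$ are reported to the predictors. They therefore define a system with states $U$, in which $u$ accepts if $\chi(u)=1$. As long as the row of some $ua\in U$ is mispredicted, we report this mistake. Afterwards the system is a conjecture.

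Given a counterexample $a_1\cdots a_\ell$, let $u_i$ be the state of the conjecture after $i$ symbols. The values $\chi(u_ia_{i+1}\cdots a_\ell)$ for $i=0$ and $i=\ell$ differ. So we can find $i$ with $\chi(u_{i-1}a_iv)\ne\chi(u_iv)$, where $v=a_{i+1}\cdots a_\ell$.

- If $row(u_{i-1}a_i)$ is the row of a state other than $u_i$, report the mistake.
- Otherwise add $u_{i-1}a_i$ to $U$ and $v$ to $Y$, which keeps the rows distinct, and restart all predictors.

There are fewer than $n$ restarts, and at most $m\mu_R$ mistakes in each period without a restart. The bounds follow. □

**Testing a draft.** Fix an integer $r\ge2\log m$. Let $P$ consist of $\varepsilon$ and all prefixes of the counterexamples received so far *from the oracle*. Let $S$ consist of the symbols in these counterexamples and the symbols $\alpha(0,\dots,0)$.

The distance between two symbols is their Hamming distance if their actions agree, and is infinite otherwise. For a symbol $b$ and a guard $C$ with the same action, let $b{\downarrow}C$ be $b$ with the parameters fixed by $C$ overwritten by their values in $C$. If $b$ lies in a guard $D$ that meets $C$, then $b{\downarrow}C\in C\cap D$.

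**Definition 3.** Let $\mathcal H$ be a draft. Let $V$ be a set of at most $n$ words, including $\varepsilon$, which separates any two inequivalent states of $\mathcal H$. The *test words* for $\mathcal H$ are the words
$$uv\qquad\text{and}\qquad u\,b_1\cdots b_{\ell-1}\,(b_\ell{\downarrow}C)\,v\quad(\ell\ge1),$$
where $u\in P$, $v\in V$, and

- $b_1$ is within distance $2r$ of $S$,
- the length of $b_2\cdots b_\ell$ plus its number of parameters equal to 1 is at most $r$, and
- $C$ is a guard of $\mathcal H$ for the action of $b_\ell$. □

The set $V$ is obtained by ordinary partition refinement. The analysis of the test rests on the fact that a long guard is closely surrounded by many other guards. The first step of its proof is akin to the zero test for sparse polynomials [CDGK91].

**Lemma 4.** *Let $k\ge r$, and let $\{z\}$ be a part of a partition of $\{0,1\}^k$ into at most $m$ subcubes. Then at least $r-\log m$ parts lie entirely within distance $r$ of $z$.*

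*Proof.* Assume $z=0$. Let $h(B)$ be the number of coordinates that the part $B$ does not fix to 0. This is the largest distance from $z$ to a point of $B$.

We first show that in any dimension $k\ge1$, some part $B\ne\{0\}$ has $h(B)\le\log m$. Let $|x|$ be the number of ones in $x$. The sum of $(-1/2)^{|x|}$ is $\pm2^{-h(B)}$ over $B$, and $2^{-k}$ over the whole cube. Hence
$$1\le2^{-k}+\sum_{B\ne\{0\}}2^{-h(B)}\le m\max_{B\ne\{0\}}2^{-h(B)},$$
as required.

Now suppose that fewer than $r-\log m$ parts have $h(B)\le r$. For each of them other than $\{0\}$, choose a coordinate which it fixes to 1. Set the chosen coordinates to 0. This removes all those parts and leaves at least one coordinate free. The first step, applied to the restriction, gives a surviving part $B\neq\{0\}$ which in the original cube has $h(B)\le\log m+(r-\log m)=r$. This is a contradiction. □

We measure progress by $\Phi=\Phi_1+\Phi_2\le2m$. Here $\Phi_1$ counts the transitions of the SUT whose source is reached by a word in $P$. The number $\Phi_2$ counts those whose guard contains a symbol within distance $r$ of $S$. Neither count ever decreases.

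**Lemma 5.** *Suppose that $\mathcal H$ is correct on all its test words, and that $\omega$ is a counterexample for $\mathcal H$. Then adding the prefixes of $\omega$ to $P$ and its symbols to $S$ raises $\Phi$ by at least $r-\log m$.*

*Proof.* Suppose that $\Phi$ rises by less. We construct a test word that is a counterexample. Below, $P$ and $S$ are the sets before the addition.

Call $(u,x)$ *admissible* if $u\in P$ and the SUT, when reading the word $x$ after $u$, uses only transitions that it also uses on $\omega$. Choose an admissible $(u,x)$ and $v\in V$ such that $uxv$ is a counterexample and $x=a_1\cdots a_\ell$ is as short as possible. Such a choice exists, since $(\varepsilon,\omega)$ is admissible. We have $\ell\ge1$, since $uv$ is a test word. Let $D_i$ be the guard that the SUT uses for $a_i$, and let $q_i$ be its state after $ua_1\cdots a_i$.

Call $u'x'$ *short* if $(u',x')$ is admissible and $|x'|<\ell$. By minimality, $\mathcal H$ is correct on every short word followed by a word of $V$. So two short words that reach the same state of the SUT reach equivalent states of $\mathcal H$. Either can then replace the other as a prefix of a counterexample.

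It follows that $q_1,\dots,q_{\ell-1}$ are distinct, since otherwise we could cut a loop out of $x$. Moreover, none of them is reached by a word $u'\in P$, since otherwise we could replace $ua_1\cdots a_i$ by $u'$. All of them are reached by prefixes of $\omega$, so all their transitions are newly counted in $\Phi_1$.

*The symbols after the first.* For $i\ge2$, let $b_i$ be the symbol of $D_i$ whose free parameters are 0. By (F), the number of transitions from $q_{i-1}$ exceeds the number of ones in $b_i$. So the length of $b_2\cdots b_\ell$ plus its number of ones is at most the rise of $\Phi_1$, which is less than $r$.

*The first symbol.* We show that $D_1$ contains a symbol $b_1$ within distance $2r$ of $S$. By admissibility, $D_1$ contains a symbol $\alpha(z)$ of $\omega$. Let $J$ be the set of parameters fixed by $D_1$. If $|J|\le r$, take $b_1=\alpha(0,\dots,0){\downarrow}D_1$.

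Otherwise, restrict the guards for $\alpha$ at the state reached by $u$ to the subcube through $z$ with free coordinates $J$. There $D_1$ becomes $\{z\}$. Lemma 4 gives at least $r-\log m$ guards whose restrictions are nonempty and lie within distance $r$ of $z$. All of them are counted in $\Phi_2$ after the addition, so one of them, $D'$, was counted before.

Thus some point of $D'$ is within distance $r$ of a symbol $\alpha(y)\in S$. Since $D'$ is a subcube, each of its points differs from $z$ in at most $r$ coordinates of $J$. So $y$ differs from $z$ in at most $2r$ coordinates of $J$, and we take $b_1=\alpha(y){\downarrow}D_1$.

*The test word.* The words $ua_1\cdots a_{\ell-1}$ and $ub_1\cdots b_{\ell-1}$ are short and reach the same state of the SUT. Hence $ub_1\cdots b_{\ell-1}a_\ell v$ is a counterexample. Let $C$ be the guard that $\mathcal H$ uses for $a_\ell$ in this word. Both $a_\ell$ and $b_\ell{\downarrow}C$ lie in $C\cap D_\ell$, so exchanging them changes the run of neither system. Therefore the test word $ub_1\cdots b_{\ell-1}(b_\ell{\downarrow}C)v$ is a counterexample, a contradiction. □

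**Forming conjectures.** The algorithm runs the learner of Lemma 3 and treats its conjectures as drafts. It asks membership queries for the test words of each draft, and proceeds as follows.

- If a test word is misclassified, it is returned to the inner learner as a counterexample. The oracle is not consulted.
- Otherwise, for each state $u$ and action $\alpha$, take the tree of the previous conjecture, or the single guard *true* if $u$ is new. Graft the draft's tree onto every leaf, skipping tests whose outcome is known. Take the targets and the accepting states from the draft.

In the second case, the result denotes the same DFA as the draft and refines the previous conjecture. It is posed to the oracle. A counterexample is entered into $P$ and $S$ and returned to the inner learner.

Let $e=\lfloor4m/r\rfloor+1$. If $\rho$ retractions are allowed, we reset all trees to *true* after every $\lceil e/(\rho+1)\rceil$ conjectures.

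**Theorem 2.** *For all integers $r\ge2\log m$ and $\rho\ge0$, the algorithm infers the SUT with at most $e$ equivalence queries, at most $\rho$ retractions, and $c^2(md)^{O(r+R)}$ membership queries. Its conjectures are tree-shaped, with at most $n$ states and at most*
$$m\,(d+1)^{R\lceil e/(\rho+1)\rceil}$$
*transitions. Its running time is polynomial in these bounds.*

*Proof.* By Lemma 5, each counterexample from the oracle raises $\Phi$ by at least $r/2$. So there are at most $4m/r$ of them, and at most $e$ equivalence queries. Each grafting multiplies the number of leaves of a tree by at most $(d+1)^R$. This gives the bounds on retractions and transitions.

We have $|P|\le ec+1$ and $|S|\le ec+m$. In Definition 3 there are at most $|S|(d+1)^{2r}$ choices of $b_1$. The word $b_2\cdots b_\ell$ is built in at most $r$ steps, each of which appends a symbol $\alpha(0,\dots,0)$ or sets one parameter of the last symbol to 1. This leaves at most $(|Act|+d+1)^r$ choices. A draft has at most $m(d+1)^R$ guards, so it has $c^2(md)^{O(r+R)}$ test words. By Lemma 3 there are $(md)^{O(R)}$ drafts. All steps take time polynomial in the sizes of the objects they construct. □

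**Comparison of the bounds.** Take $\rho=0$ and $r=\lceil2\sqrt{mR}\rceil$. This gives a split-only learner with $c^2(md)^{O(\sqrt{mR})}$ queries and transitions. Let $c$ and $d$ be polynomial in $m$. The bound is then $2^{O(\sqrt m\log^2m)}$ in general, and $2^{O(\sqrt m\log^{3/2}m)}$ for tree-shaped systems. The latter exponent is within a factor $O(\log m)$ of Theorem 1.

More generally, for $\log^2m\le r\le m$ and $\rho<e$, Theorem 2 gives $\log N=O(r\log m)$ and
$$(\rho+1)\,\log T\,\log N=O(m\log^4m).$$
By Theorem 1, this product is $\Omega(m\log\log N)$ whenever $m\le N\le2^{m/8}$. In particular, a learner with quasi-polynomially many queries and transitions must retract $m/\log^{O(1)}m$ times, and this many retractions suffice.

## 5 Systems with Short Guards

The guards in Theorem 1 are long. In this section, we assume that each guard of the SUT has at most $w$ literals, where $w\ge1$ is known. There are then at most $2^w$ transitions per state and action. A tree of depth $w$ may nevertheless test $2^w-1$ different parameters, so that expansion produces $2^{2^w-1}$ transitions.

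The following splitting rule is borrowed from the argument of Nisan and Smolensky that bounds decision tree depth by degree (see [BW02, Mid04]). We observe that it still works when the functions to be computed arrive one at a time.

**Theorem 3.**

*(a) There is a split-only learner that uses at most $n$ equivalence queries and $O(n^2|Act|\,w4^w\log(2d)+n\log c)$ membership queries, and whose conjectures have at most $2^{w(w+1)/2}$ transitions per state and action. With retractions, the same queries and $2^w$ transitions per state and action suffice.*

*(b) For $w\ge4$ and $N\geq 1$, there is a family of tree-shaped systems with guards of at most $w$ literals, one action of arity $O(w^2)$, and $O(w\log(wN))$ states, with the following property. Every learner that succeeds within $(N,T,\rho)$ on the whole family has $(\rho+1)\log T\ge\lfloor w/4\rfloor^2/8$.*

*Proof.* (a) For each action, fix a set of $O(w4^w\log(2d))$ tuples that meets every subcube with at most $2w$ literals. A random set of this size works with positive probability, since there are at most $(2d+1)^{2w}$ such subcubes, each of density at least $4^{-w}$.

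The function $f_{u,\alpha,v}(x)=\chi(u\alpha(x)v)$ is constant on the parts of a partition with at most $w$ literals per part. Two different functions of this kind differ on a whole subcube with at most $2w$ literals. Membership queries on the fixed set therefore determine $f_{u,\alpha,v}$.

Keep $U$ and $Y$ as in Lemma 3, and determine $f_{u,\alpha,v}$ for all $u\in U$, $\alpha\in Act$ and $v\in Y$. Then $row(ua)$ is known for every symbol $a$. While some such row does not occur in $U$, add $ua$ to $U$. Then pose the conjecture in which $a$ leads from $u$ to the state with row $row(ua)$. The analysis of a counterexample in Lemma 3, done by binary search, now always adds a state and a suffix. Since $|U|,|Y|\le n$, the bounds on queries follow.

The guards for $u$ and $\alpha$ start from *true* and are maintained as follows. While some $f=f_{u,\alpha,v}$ with $v\in Y$ is not constant on a guard $C$, choose a monomial of maximal degree in the real multilinear polynomial of $f$ restricted to $C$. Split $C$ on all variables of this monomial. We call this a *round*.

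Let $D$ be a guard of the SUT for $\alpha$, at the state reached by $u$, that meets $C$. Then $D$ fixes a variable of the monomial. Otherwise $D\cap C$ would contain a subcube with exactly these variables free. On this subcube $f$ would be constant, although fixing the other variables does not change the coefficient of a monomial of maximal degree.

So if $C$ results from $j$ successive rounds, every such $D$ has at most $w-j$ literals on the free variables of $C$. On $C$, every $f_{u,\alpha,v}$ is a sum of indicator functions of such guards, and hence has degree at most $w-j$. This includes suffixes $v$ that are added later. A guard thus acquires at most $w+(w-1)+\dots+1$ literals in total, which gives the bound.

A learner that may retract can instead use any partition with at most $w$ literals per part on which the known functions are constant. The SUT's own partition shows that one exists.

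(b) Use gadget (b) with sequential keys, $t=\lfloor w/4\rfloor$, $K=t+1$ and $\kappa=\lceil\log(16tN)\rceil$. The tree at the initial state treats block $i$ by testing the two bits of component $j_i$. If both are 0, it goes on to block $i+1$, or rejects if $i=t$. Otherwise it reads the rest of the block. Its depth is at most $2(t-1)+2K=4t\le w$.

Each key is checked by $\kappa$ states with guards of one literal. A shared chain of $t+1$ states counts the remaining symbols. With the initial state and a sink, there are $t(\kappa+1)+3$ states. The arity is $2Kt$ and the strength is $t$, so Lemma 2 gives the claim. □

Taking $N=2^{w^2}$, we obtain systems with $O(w^3)$ states on which every split-only learner needs $2^{\Omega(w^2)}$ queries or transitions. On the same systems, with shortest counterexamples, a learner that retracts needs only $2^{O(w)}$ of both.

## 6 Conclusions

We have studied what it costs to infer conjunctive guards by splitting alone. No splitting rule achieves an effort polynomial, or even quasi-polynomial, in the number of transitions. The exponential bound that comes from expansion is not the right one either. With enough testing before each conjecture, the worst-case cost becomes $2^{m^{1/2+o(1)}}$, and this is optimal. For guards with at most $w$ literals, the exponent grows from $w$ to $\Theta(w^2)$.

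For general guards, a polylogarithmic gap remains between the exponents of Theorems 1 and 2. Our results concern the worst case, and we have not evaluated the algorithms experimentally. It would be useful to measure how often the duplication of Section 3 occurs in real protocols, and how well occasional rebuilding of guards removes it.
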